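\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{\mathbb T}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A note on global convergence of noisy deterministic policy gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deterministic policy gradient can stall at local minima of the $Q$-function in the action variable.
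Adding noise removes this obstruction in the long run, but the general theory of Langevin dynamics only guarantees success after a time exponential in the number of states.
We show that the number of states can be removed from the bound, without any convexity or gradient dominance assumption.
For a tabular policy with $d$-dimensional actions and concentrability coefficient $\kappa$, the last iterate is $\varepsilon$-optimal in expectation after $\exp(O(\kappa d\varepsilon^{-1}\ln(d/\varepsilon)))$ steps, from any initial policy.
The same holds for policies with any number of particles per state and, up to an approximation error, on general state spaces.
For the continuous-time dynamics we prove a matching lower bound, valid for every non-increasing temperature schedule.
Convergence does not rely on mixing, which can take time exponential in the number of states even when $\kappa\le3$.
The proof adapts the entropy sandwich and local log-Sobolev argument for Wasserstein policy optimization to the law of a random deterministic policy.
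\end{abstract}

\maketitle

\section{Introduction}

Deterministic policy gradient (DPG)~\cite{silver} underlies widely used actor-critic methods for continuous control~\cite{lillicrap}.
It keeps one action per state and moves it along the action gradient of the $Q$-function.
The $Q$-function is rarely convex in the action, and its local minima are a documented cause of failure~\cite{jain}.
Accordingly, the available theory either concerns stationary points~\cite{xiong} or excludes bad local minima by assumption~\cite{bhandari,montenegro}.

The classical remedy is to add Gaussian noise to the gradient step.
With $n$ states and $d$-dimensional actions this gives a Langevin dynamics in dimension $nd$.
General guarantees for such dynamics~\cite{hks,raginsky,xu} go through convergence to the Gibbs measure, and the resulting times are exponential in $nd$.
This is no better than enumerating policies, and it leaves the following question open.

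\vspace{1ex}
\begin{center}
{\em Does noise make DPG globally convergent in a time\\ that does not grow exponentially with the number of states?}
\end{center}
\vspace{1ex}

We answer this question for actions in the torus $\T^d$.
The answer is governed by the concentrability coefficient $\kappa$, the largest density of a discounted occupancy measure with respect to the initial distribution.
For a fixed discount factor and fixed bounds on the derivatives of the data, noisy DPG is $\varepsilon$-optimal in expectation after time
\begin{equation}\label{eq:headline}
\exp\Big(C\,\frac{\kappa d}{\varepsilon}\ln\frac{2d}{\varepsilon}\Big),
\end{equation}
whatever the number of states (Theorem~\ref{thm:upper}).
The Euler scheme needs a number of steps of the same form (Corollary~\ref{cor:euler}).
Up to the constant $C$, no cooling schedule improves on~\eqref{eq:headline} in the worst case (Theorem~\ref{thm:lower}).
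In particular, if $\kappa$ is unrestricted then the answer is negative.
Finally, the upper bound cannot be obtained from mixing estimates, because the spectral gap can be smaller than $e^{-n}$ with $\kappa\le3$ (Proposition~\ref{prop:gap}).

The idea comes from the analysis of Wasserstein policy optimization (WPO)~\cite{pfau} by \v{S}i\v{s}ka and Zhang~\cite{siska}.
They use the performance difference lemma in place of convexity in the entropy sandwich of~\cite{chizat,nitanda}, so that a log-Sobolev inequality is needed only at one state at a time.
Zhu, Gao and Li~\cite{zhu} independently proved convergence of WPO, and also treat general state spaces and discrete time.
These works evolve an exact action density at every state and include its entropy in the critic.
They do not apply to a deterministic policy, or to one with finitely many atoms, whose relative entropy is infinite.
We keep the ordinary critic and apply the sandwich to the joint law of all the actions.
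The role of the proximal policy of~\cite{siska} is then played by the Gibbs law of one action given the others.

Several other ingredients are borrowed.
Coordinatewise log-Sobolev inequalities were combined with tensorisation of entropy by Chen, Ren and Wang~\cite{crw} for particle approximations of convex mean-field problems.
That a slowly mixing chain can still optimise, because its conditional laws equilibrate, is the principle of locally stationary distributions of Liu et al.~\cite{liu}.
We treat time discretisation by the interpolation argument of~\cite{vempala}, and our approximation errors are analogues of those in~\cite{bhandari,russo}.
To our knowledge, neither bound in~\eqref{eq:headline} was known before.

Section~\ref{sec:formulation} describes the control problem and the policy class.
Section~\ref{sec:flow} introduces the dynamics and proves the upper bound.
Section~\ref{sec:lower} contains the lower bounds, and Appendix~\ref{sec:appendix} states the classical results that we use.

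\section{Problem formulation and key tools}\label{sec:formulation}

\subsection{MDPs with deterministic policies}

Let $S$ be a Polish space and let $A=\T^d=\mathbb R^d/\mathbb Z^d$.
We are given a transition kernel $P(ds'|s,a)$, a measurable cost $c:S\times A\to[0,1]$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$.
Put $H=(1-\gamma)^{-1}$ and $Pf(s,a)=\int_Sf(s')P(ds'|s,a)$.

Let $\Pi$ be the set of measurable maps $\pi:S\to A$.
For $\pi\in\Pi$ the value function and the $Q$-function are the bounded solutions of
\[
V^\pi(s)=Q^\pi(s,\pi(s)),\qquad Q^\pi=c+\gamma PV^\pi .
\]
They take values in $[0,H]$.
With $P_\pi(\cdot|s)=P(\cdot|s,\pi(s))$, we write
\[
V^\pi(\rho)=\int_SV^\pi\,d\rho,\qquad d^\pi_\rho=(1-\gamma)\sum_{j\ge0}\gamma^j\rho P_\pi^j .
\]
Keeping the first two terms of the sum gives
\begin{equation}\label{eq:occupancy}
Hd^\pi_\rho\ge\rho+\gamma\rho P_\pi .
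\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{ass:data}
There are $L,\kappa\ge1$ such that:
\begin{enumerate}[(i)]
\item for all $s\in S$ and all measurable $f:S\to[-1,1]$, the functions $c(s,\cdot)$ and $Pf(s,\cdot)$ are $C^2$, and their gradients and Hessians (in operator norm) are bounded by $L$;
\item $d^\pi_\rho\le\kappa\rho$ for all $\pi\in\Pi$.
\end{enumerate}
\end{assumption}

Since $1+\gamma H=H$, the gradient and Hessian of $Q^\pi(s,\cdot)$ are bounded by $LH$.
Since $A$ is compact, there is $\pi^*\in\Pi$ which is optimal among all policies, randomised and history dependent ones included~\cite{hll}.
We write $J^*=V^{\pi^*}(\rho)$.
No regularisation enters these definitions.

\subsection{The policy class}

Fix a measurable partition $S_1,\dots,S_n$ of $S$ with $\rho(S_i)=1/n$.
We identify $x\in A^n$ with the policy equal to $x_i$ on $S_i$ and set
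\[
J(x)=V^x(\rho),\qquad U(x)=nJ(x).
\]
The quality of the partition is measured by either of
\[
\delta=\sup_{x,i,a}\ \sup_{s,s'\in S_i}|Q^x(s,a)-Q^x(s',a)|,\qquad
\delta'=\sup_{x,i}\ \min_{a\in A}\ \sup_{s\in S_i}\Big(Q^x(s,a)-\min_AQ^x(s,\cdot)\Big).
\]
This setting includes the following cases.
\begin{enumerate}[(a)]
\item \emph{Tabular policies.} Here $S$ has $n$ points and $\rho$ is uniform. Then $\delta=0$, and Assumption~\ref{ass:data}(ii) always holds with some $\kappa\le n$.
\item \emph{Particle policies.} In case (a), attach to the state a label in $\{1,\dots,N\}$ which is redrawn uniformly at each step. A deterministic policy of the new model is a stochastic policy with $N$ equally weighted atoms per state. Again $\delta=0$, and $J^*$ is unchanged. So is $\kappa$, because the occupancy of a given state is maximised by a deterministic policy.
\item \emph{State aggregation.} If $P(\cdot|s,a)\le\kappa\rho$ for all $(s,a)$, then Assumption~\ref{ass:data}(ii) holds. Our running times are then independent of the mesh.
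\item \emph{Local function approximation.} One may let $a$ be the parameter of a smooth feedback law, so that each cell has its own approximator. In this case $\delta'$ is the error with which the approximators represent a greedy policy.
\end{enumerate}

By Lemma~\ref{lem:pdl}, the gradient of $U$ in $x_i$ is
\begin{equation}\label{eq:dpg}
\nabla_iU(x)=nH\int_{S_i}\nabla_aQ^x(s,x_i)\,d^x_\rho(ds).
\end{equation}
The same lemma shows that if $y$ differs from $x$ only in the $i$-th coordinate, then
\begin{equation}\label{eq:onecell}
U(x)-U(y)=nH\int_{S_i}\big(Q^x(s,x_i)-Q^x(s,y_i)\big)\,d^y_\rho(ds).
\end{equation}

Let $(s_j)_{j\ge0}$ be the chain with initial law $\rho$ and kernel $P_x$, and let $T_i\in\{0,1,\dots,\infty\}$ be the first time it is in $S_i$.
Define
\[
w_i(x)=nHd^x_\rho(S_i)=n\,\E\sum_{j\ge0}\gamma^j\mathbf 1_{\{s_j\in S_i\}},\qquad \omega_i(x)=n\,\E\,\gamma^{T_i}.
\]
The action $x_i$ is not used before time $T_i$, so $\omega_i$ does not depend on $x_i$.
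The random sum above lies between $\gamma^{T_i}$ and $H\gamma^{T_i}$, and $T_i=0$ with probability $1/n$.
Hence
\begin{equation}\label{eq:weights}
1\le\omega_i\le w_i\le H\min(\omega_i,\kappa),\qquad \frac1n\sum_{i=1}^n\omega_i\le\frac1n\sum_{i=1}^nw_i=H .
\end{equation}
Write $x_{-i}$ for the coordinates other than the $i$-th, and let
\[
u_i(x)=U(x)-\min_{a\in A}U(a,x_{-i})
\]
be the gain from optimising the action in one cell.
From \eqref{eq:dpg}--\eqref{eq:weights} we get
\begin{equation}\label{eq:bounds}
0\le u_i\le\kappa H^2,\qquad |\nabla_iU|\le LH^2\omega_i,\qquad |\nabla_iU|\le G:=\kappa LH^2 .
\end{equation}

\section{Noisy policy gradient flow}\label{sec:flow}

Fix a temperature $\tau\in(0,1]$.
Let $B$ be an $nd$-dimensional Brownian motion on a filtered probability space.
We study the $A^n$-valued process
\begin{equation}\label{eq:sde}
dX_t=-g_t\,dt+\sqrt{2\tau}\,dB_t
\end{equation}
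with an arbitrary initial condition.
Noisy DPG in continuous time is the choice $g_t=\nabla U(X_t)$.
Allowing other drifts lets us cover time stepping and inexact gradients in the same argument.

For a probability density $m$ on a torus, put $\Ent(m)=\int m\ln m$.
The torus has volume one, so $\Ent(m)\ge0$.
For a density $m$ on $A^n$ we define the free energy and its dissipation by
\[
F(m)=\int_{A^n}J\,m+\frac\tau n\Ent(m),\qquad
D(m)=\frac1n\int_{A^n}|\nabla U+\tau\nabla\ln m|^2\,m .
\]
When $g_t=\nabla U(X_t)$, the law $m_t$ of $X_t$ satisfies $\partial_tF(m_t)=-D(m_t)$.
A bound on $F-\min F$ by a multiple of $D$ would be a log-Sobolev inequality for the Gibbs measure proportional to $e^{-U/\tau}$.
By Proposition~\ref{prop:gap} below, no such inequality holds uniformly in $n$.
We will instead bound $F-J^*$ by a multiple of $D$ plus a small additive error.

\subsection{Convergence analysis}

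Let $m_i(\cdot|x_{-i})$ be the conditional density of $x_i$ given $x_{-i}$ under $m$.
We compare it with the one-cell Gibbs density $\Phi_i$, and set
\[
\Phi_i(a|x_{-i})=\frac{e^{-u_i(a,x_{-i})/\tau}}{Z_i(x_{-i})},\qquad
\mathcal K_i(m)=\int_{A^n}\KL\big(m_i(\cdot|x_{-i})\,\big|\,\Phi_i(\cdot|x_{-i})\big)\,m(x)\,dx ,
\]
where $Z_i$ is the normalising constant.
Put $\mathcal K=\frac1n\sum_i\mathcal K_i$ and
\[
\Delta_\tau=\tau d\ln\Big(1+\frac{LH^2}{\tau}\Big),\qquad
\beta_\tau=\min\big\{2H(\delta+\Delta_\tau),\ \kappa H^3(\delta'+\Delta_\tau)\big\}.
\]

\begin{proposition}[Entropy sandwich for random policies]\label{prop:sandwich}
Let $m$ be a probability density on $A^n$ with $\ln m$ bounded. Then
\[
0\le\int_{A^n}J\,m-J^*\le F(m)-J^*\le\beta_\tau+2\kappa H\tau\,\mathcal K(m).
\]
\end{proposition}

\begin{proof}
Only the last inequality needs proof. We write $\E$ for integration against $m$.

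\emph{Step 1: one cell.}
Fix $x_{-i}$.
By~\eqref{eq:bounds}, the function $u_i(\cdot,x_{-i})$ has minimum zero and Lipschitz constant at most $\Lambda=LH^2\omega_i$.
We bound the Euclidean distance to a minimiser by the $\ell^1$ distance and use $(1-e^{-z})/z\ge1/(1+z)$.
This gives
\[
Z_i\ge\Big(\int_{-1/2}^{1/2}e^{-\Lambda|z|/\tau}\,dz\Big)^d\ge(1+\Lambda/\tau)^{-d}.
\]
As $\omega_i\ge1$, Bernoulli's inequality yields $-\tau\ln Z_i\le\omega_i\Delta_\tau$.
Therefore, for each $x_{-i}$,
\begin{equation}\label{eq:cell}
\int_Au_i\,m_i+\tau\Ent(m_i)=\tau\KL(m_i|\Phi_i)-\tau\ln Z_i\le\tau\KL(m_i|\Phi_i)+\omega_i\Delta_\tau .
\end{equation}
Both terms on the left are non-negative.
Dividing by $\omega_i$, which depends only on $x_{-i}$, and integrating, we obtain
\begin{equation}\label{eq:cell1}
\E[u_i/\omega_i]\le\tau\mathcal K_i(m)+\Delta_\tau .
\end{equation}
If instead we integrate~\eqref{eq:cell} directly and average over $i$, then Lemma~\ref{lem:functional}(i) and~\eqref{eq:weights} give
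\begin{equation}\label{eq:cell2}
\frac1n\sum_{i=1}^n\E[u_i]+\frac\tau n\Ent(m)\le\tau\mathcal K(m)+H\Delta_\tau .
\end{equation}

\emph{Step 2: the bound involving $\delta$.}
Let $r^x(s)=V^x(s)-\min_AQ^x(s,\cdot)\ge0$ be the Bellman residual.
By Lemma~\ref{lem:pdl},
\begin{equation}\label{eq:residual}
J(x)-J^*\le H\int_Sr^x(s)\,d^{\pi^*}_\rho(ds).
\end{equation}
Take $s\in S_i$ and obtain $y$ from $x$ by replacing $x_i$ with a minimiser of $Q^x(s,\cdot)$.
The integrand in~\eqref{eq:onecell} is then at least $r^x(s)-2\delta$ on all of $S_i$.
Thus $u_i(x)\ge w_i(y)(r^x(s)-2\delta)$.
Since $w_i(y)\ge\omega_i(y)=\omega_i(x)$, it follows that
\[
r^x(s)\le2\delta+u_i(x)/\omega_i(x),\qquad s\in S_i .
\]
We insert this in~\eqref{eq:residual} and use~\eqref{eq:cell1} together with $d^{\pi^*}_\rho(S_i)\le\kappa/n$:
\[
\E[J]-J^*\le H\sum_{i=1}^nd^{\pi^*}_\rho(S_i)\big(2\delta+\Delta_\tau+\tau\mathcal K_i(m)\big)\le H(2\delta+\Delta_\tau)+\kappa H\tau\mathcal K(m).
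\]
Adding the bound on $\frac\tau n\Ent(m)$ from~\eqref{eq:cell2} gives $F(m)-J^*\le2H(\delta+\Delta_\tau)+2\kappa H\tau\mathcal K(m)$.

\emph{Step 3: the bound involving $\delta'$.}
Now obtain $y$ from $x$ by replacing $x_i$ with a minimiser in the definition of $\delta'$.
The integrand in~\eqref{eq:onecell} is at least $r^x-\delta'$.
Hence, by~\eqref{eq:occupancy} and~\eqref{eq:weights},
\[
n\int_{S_i}r^x\,d\rho\le nH\int_{S_i}r^x(s)\,d^y_\rho(ds)\le u_i(x)+w_i(y)\delta'\le u_i(x)+H\omega_i(x)\delta' .
\]
Averaging over $i$ and using $d^{\pi^*}_\rho\le\kappa\rho$ in~\eqref{eq:residual}, we find
\[
J(x)-J^*\le\kappa H\Big(\frac1n\sum_{i=1}^nu_i(x)+H^2\delta'\Big).
\]
Since $\kappa H\ge1$, inequality~\eqref{eq:cell2} now gives $F(m)-J^*\le\kappa H^3(\delta'+\Delta_\tau)+\kappa H\tau\mathcal K(m)$.
\end{proof}

\begin{assumption}\label{ass:drift}
The process $g_t=(g_{t,1},\dots,g_{t,n})$ is progressively measurable and $|g_{t,i}|\le G$ for all $t$ and $i$.
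The number $\zeta\ge0$ satisfies
\[
\frac1n\E|g_t-\nabla U(X_t)|^2\le\zeta,\qquad t\ge0 .
\]
\end{assumption}

By~\eqref{eq:bounds}, the exact gradient satisfies this assumption with $\zeta=0$.

\begin{proposition}[Energy dissipation and one-cell log-Sobolev inequality]\label{prop:dissipation}
Let Assumption~\ref{ass:drift} hold.
For $t>0$ the law of $X_t$ has a density $m_t$ with $\ln m_t$ bounded.
The map $t\mapsto F(m_t)$ is locally absolutely continuous on $(0,\infty)$, and for almost every $t$
\begin{align}
\partial_tF(m_t)&\le-\tfrac12D(m_t)+\tfrac12\zeta,\label{eq:dissipation}\\
\mathcal K(m_t)&\le\frac{e^{\kappa H^2/\tau}}{2\tau^2}D(m_t).\label{eq:lsi}
\end{align}
Moreover, $F(m_1)\le2G^2+\Delta_\tau$.
\end{proposition}

\begin{proof}
Let $b_t(x)$ be a jointly measurable version of $\E[g_t\,|\,X_t=x]$.
It is bounded, and by It\^o's formula the laws of $X_t$ solve $\partial_tm=\nabla\cdot(mb_t+\tau\nabla m)$ in the sense of distributions.
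Lemma~\ref{lem:fp} gives the stated regularity and allows us to use $U+\tau\ln m_t$ as a test function.
We obtain
\[
\partial_tF(m_t)=-D(m_t)-\frac1n\int(\nabla U+\tau\nabla\ln m_t)\cdot(b_t-\nabla U)\,m_t
\le-\frac12D(m_t)+\frac1{2n}\int|b_t-\nabla U|^2m_t .
\]
By the conditional Jensen inequality the last term is at most $\zeta/2$. This proves~\eqref{eq:dissipation}.

Next, write $m=m_t$ and observe that $\tau\nabla_i\ln(m_i/\Phi_i)=\nabla_iU+\tau\nabla_i\ln m$.
Since $0\le u_i\le\kappa H^2$, Lemma~\ref{lem:functional}(ii) applied for each $x_{-i}$ gives
\[
\mathcal K_i(m)\le\frac{e^{\kappa H^2/\tau}}{2\tau^2}\int|\nabla_iU+\tau\nabla_i\ln m|^2\,m .
\]
Averaging over $i$ proves~\eqref{eq:lsi}.

Finally, let $p$ be the density of $X_0+\sqrt{2\tau}B_1$ on $A^n$.
The periodised Gaussian density of variance $2\tau$ is at most $1+(4\pi\tau)^{-1/2}$, so $\ln p\le nd\ln(1+1/\tau)$.
By Girsanov's theorem, $\KL(m_1|p)\le nG^2/(4\tau)$.
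As $\Ent(m_1)=\KL(m_1|p)+\int m_1\ln p$, we conclude that $F(m_1)\le H+G^2/4+\Delta_\tau\le2G^2+\Delta_\tau$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:data} and~\ref{ass:drift} hold and put $\lambda=\frac{\tau}{2\kappa H}e^{-\kappa H^2/\tau}$.
Then for every $n$, every initial condition and all $t\ge1$,
\begin{equation}\label{eq:main}
0\le\E J(X_t)-J^*\le\beta_\tau+2G^2e^{-\lambda(t-1)}+\frac{\zeta}{2\lambda}.
\end{equation}
In particular, for $\varepsilon\in(0,1]$ set
\begin{equation}\label{eq:parameters}
M=\frac{8dLH^3}{\varepsilon},\qquad\tau=\frac{\varepsilon}{8dH\ln M},\qquad\Theta=\frac{8\kappa dH^3}{\varepsilon}\ln M .
\end{equation}
If $\zeta\le e^{-2\Theta}$, then $\E J(X_t)-J^*\le\varepsilon+2H\delta$ for all $t\ge e^{2\Theta}$.
\end{theorem}

In the tabular and particle cases $\delta=0$, so there is no error from using finitely many particles, or even a single one.
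In case (d), a smaller choice of $\tau$ in~\eqref{eq:main} gives the error $\varepsilon+\kappa H^3\delta'$, again at a time independent of $n$.

\begin{proof}
Let $f(t)=F(m_t)-J^*-\beta_\tau$.
Proposition~\ref{prop:sandwich} and~\eqref{eq:lsi} give $f(t)\le D(m_t)/(2\lambda)$.
Together with~\eqref{eq:dissipation} this yields $f'\le-\lambda f+\zeta/2$ almost everywhere.
Since $J^*\ge0$ and $\beta_\tau\ge\Delta_\tau$, we have $f(1)\le2G^2$.
Gronwall's inequality and $\E J(X_t)\le F(m_t)$ now give~\eqref{eq:main}.

Under~\eqref{eq:parameters} we have $M\ge8$ and $1+LH^2/\tau=1+M\ln M\le M^2$.
Hence $\Delta_\tau\le\varepsilon/(4H)$ and $\beta_\tau\le2H\delta+\varepsilon/2$.
We also have
\begin{equation}\label{eq:theta}
\Theta=\frac{\kappa H^2}\tau,\qquad\Theta\ge\frac{16}\varepsilon,\qquad\Theta\ge8\ln(\kappa M),\qquad G\le\frac{\varepsilon\kappa M}8,\qquad\frac1\lambda\le2\Theta e^\Theta .
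\end{equation}
For $t\ge e^{2\Theta}$ it follows that $\lambda(t-1)\ge\Theta$.
The second term in~\eqref{eq:main} is therefore at most $2G^2e^{-\Theta}\le\varepsilon/4$.
The third is at most $\Theta e^{-\Theta}\le1/\Theta\le\varepsilon/4$.
\end{proof}

To choose a step size independently of $n$ we need a modulus of continuity for $\nabla U$ which is uniform in $n$.

\begin{lemma}\label{lem:holder}
For $x,y\in A^n$ let $\varrho=\frac1n\sum_i|x_i-y_i|$, with distances taken in $\T^d$. Then
\[
\frac1n|\nabla U(x)-\nabla U(y)|^2\le10\,G^3\sqrt\varrho .
\]
\end{lemma}

\begin{proof}
Since $|\nabla_iU|\le G$, it suffices to show that $\Sigma:=\frac1n\sum_i|\nabla_iU(x)-\nabla_iU(y)|\le5G^2\sqrt\varrho$, and we may assume $0<\varrho\le1$.
Put $q=Q^x-Q^y=\gamma P(V^x-V^y)$.
We have $\int_S|x(s)-y(s)|\,d^y_\rho(ds)\le\kappa\varrho$, so~\eqref{eq:dpg} gives
\begin{equation}\label{eq:three}
\Sigma\le LH^2\,|d^x_\rho-d^y_\rho|(S)+\kappa LH^2\varrho+H\int_S|\nabla_aq(s,y(s))|\,d^y_\rho(ds).
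\end{equation}
By~\eqref{eq:tv}, the first term is at most $\kappa L^2H^3\varrho$.

For the last term, apply~\eqref{eq:pdl} with $\nu$ the Dirac mass at $s$ and integrate in $s$.
This gives $\int_S|V^x-V^y|\,d\rho\le\kappa LH^2\varrho$.
By~\eqref{eq:occupancy}, $\gamma\rho P_\pi\le\kappa H\rho$ for every $\pi\in\Pi$.
Consequently
\begin{equation}\label{eq:q}
\int_S|q(s,\pi(s))|\,d^y_\rho(ds)\le\kappa^3LH^3\varrho,\qquad\pi\in\Pi .
\end{equation}
Let $e(s)$ be the unit vector in the direction of $\nabla_aq(s,y(s))$, or zero if this gradient vanishes.
The Hessian of $q(s,\cdot)$ is bounded by $2LH$, so for $h>0$ Taylor's formula gives
\[
|\nabla_aq(s,y(s))|\le\frac{|q(s,y(s))|+|q(s,y(s)+he(s))|}{h}+hLH .
\]
We apply~\eqref{eq:q} to the policies $y$ and $y+he$ and take $h=\kappa^{3/2}H\sqrt\varrho$.
The last term of~\eqref{eq:three} is then at most $3\kappa^{3/2}LH^3\sqrt\varrho$.
The three bounds sum to at most $5G^2\sqrt\varrho$.
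\end{proof}

\begin{corollary}\label{cor:euler}
Let $\tau$ and $\Theta$ be given by~\eqref{eq:parameters} and let $\eta=e^{-10\Theta}$.
Starting from any $x^0\in A^n$, define
\[
x^{j+1}=x^j-\eta\nabla U(x^j)+\sqrt{2\tau\eta}\,\xi^j ,
\]
where the $\xi^j$ are independent standard Gaussian vectors.
Then $\E J(x^j)-J^*\le\varepsilon+2H\delta$ for all $j\ge e^{12\Theta}$.
\end{corollary}

\begin{proof}
The iterate $x^j$ has the law of $X_{j\eta}$, where $X$ solves~\eqref{eq:sde} with $g_t=\nabla U(X_{\eta\lfloor t/\eta\rfloor})$.
Within one step, the expected displacement of each action is at most $G\eta+\sqrt{2d\eta}$.
By Lemma~\ref{lem:holder}, Jensen's inequality and~\eqref{eq:theta}, Assumption~\ref{ass:drift} holds with
\[
\zeta=10\,G^3(G+\sqrt{2d})^{1/2}\eta^{1/4}\le(\kappa M)^4\eta^{1/4}\le e^{-2\Theta}.
\]
The claim follows from Theorem~\ref{thm:upper}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

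All models in this section are tabular with uniform $\rho$, so $\delta=0$ and $U(x)=\sum_sV^x(s)$.
We fix an even smooth function $\psi$ on $\mathbb R$ which is non-decreasing on $[0,\infty)$, equals $z^2$ near $z=0$, and equals $1$ on $[1,\infty)$.
For $a\in\T$ we write $|a|\in[0,\frac12]$ for the distance to $0$, and we put $p(a)=\cos^2(\pi a)$.
A \emph{terminal} state is an absorbing state with zero cost.

\subsection{Optimality of the exponent}

We now allow the temperature to vary and consider
\begin{equation}\label{eq:annealed}
dX_t=-\nabla U(X_t)\,dt+\sqrt{2\tau_t}\,dB_t,\qquad X_0\text{ uniform on }A^n .
\end{equation}

\begin{theorem}\label{thm:lower}
There are absolute constants $L_0,c_0,\varepsilon_0>0$ with the following property.
Let $d\ge1$ and $k\ge4$ be integers, let $\varepsilon\in(0,\varepsilon_0]$, and let $N\ge k/\varepsilon$ be a multiple of $k$.
There is a model with $n=3N+N/k$ states and $\gamma=\frac12$, satisfying Assumption~\ref{ass:data} with $L=L_0$ and $\kappa=k$, such that for every non-increasing schedule $(\tau_t)_{t\ge0}$ in $[0,\infty)$ the solution of~\eqref{eq:annealed} satisfies
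\[
\E J(X_t)-J^*>\varepsilon\qquad\text{for all }t\le\exp\Big(c_0\frac{\kappa d}{\varepsilon}\ln\frac d\varepsilon\Big).
\]
\end{theorem}

For $N=k\lceil1/\varepsilon\rceil$ we have $n\le8k/\varepsilon$, and the time in the theorem is at least exponential in $nd$.
The model has heavily visited hubs and lightly visited leaves.
The optimal action at a hub pays off only after the leaves have been optimised, but the hubs freeze at a temperature which is still too high for the leaves.

\begin{proof}
\emph{Step 1: the model.}
Set $\theta=200\varepsilon$ and $z_0=\sqrt{\theta/d}$, and define on $\T$
\[
\varphi(a)=4\theta\,\psi(|a|/z_0),\qquad W(a)=\tfrac14\sin^2(2\pi a).
\]
There are $N$ feeders, $N/k$ hubs, $N$ leaves and $N$ terminal states. For an action $a=(a^1,\dots,a^d)$:
\begin{itemize}
\item a feeder has zero cost and moves to its hub, each hub having $k$ feeders;
\item a hub has cost $W(a^1)+\theta(1-p(a^1))$, and moves to a uniformly chosen leaf with probability $p(a^1)$ and to a uniformly chosen terminal state otherwise;
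\item a leaf has cost $\frac1d\sum_l\varphi(a^l)$ and moves to a uniformly chosen terminal state.
\end{itemize}
For small $\varepsilon_0$ the costs are smooth and lie in $[0,1]$.
The leaf cost has gradient at most $4\sqrt\theta\|\psi'\|_\infty$ and Hessian at most $4\|\psi''\|_\infty$.
So Assumption~\ref{ass:data}(i) holds with an absolute constant.
All costs vanish at $a=0$, so $J^*=0$.

Let $K=1+k/2$.
The weight $w_s=2d^x_\rho(s)/\rho(s)$ equals $1$ at a feeder and $K$ at a hub, and is at most $1+K/(2k)\le2$ at a leaf.
The terminal states have equal weights, which by~\eqref{eq:weights} are at most $2n/N\le8$.
Hence Assumption~\ref{ass:data}(ii) holds with $\kappa=k$.

Let $\bar\varphi$ be the average of $\varphi$ over the $Nd$ leaf coordinates. Then
\begin{equation}\label{eq:U}
U(x)=N\bar\varphi+K\sum_{\text{hubs }s}\Big(W(x_s^1)+\theta\big(1-p(x_s^1)\big)+\tfrac12p(x_s^1)\bar\varphi\Big).
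\end{equation}
Fix a hub $s$ and let $r_t=|X^1_{t,s}|$.
All hubs have the same law, and $p(r)\le\frac12$ for $r\in[\frac14,\frac12]$.
Therefore
\[
\E J(X_t)\ge\frac{KN}{kn}\cdot\frac\theta2\,\P(r_t\ge\tfrac14)\ge\frac\theta{16}\P(r_t\ge\tfrac14).
\]
Define
\[
\bar\tau=\frac{16\theta}{d\ln(1/z_0)},\qquad t_*=\inf\{t\ge0:\tau_t\le\bar\tau\},\qquad\mu=\frac K{2\bar\tau}=\frac{Kd\ln(d/\theta)}{64\theta},\qquad T=e^{\mu/32}.
\]
By decreasing $\varepsilon_0$ we can make $\theta$, $z_0$, $\bar\tau$ and $1/\mu$ as small as we wish, uniformly in $d$, $k$ and $N$.
In particular $K\le\mu$, and $\ln T\ge c_0kd\varepsilon^{-1}\ln(d/\varepsilon)$ for an absolute $c_0>0$.
Since $\theta/128>\varepsilon$, it remains to prove that
\begin{equation}\label{eq:goal}
\P(r_t\ge\tfrac14)\ge\tfrac18,\qquad t\le T .
\end{equation}

\emph{Step 2: the leaves are not optimised before $t_*$.}
The function $U$ is even in each scalar coordinate.
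By Tanaka's formula, up to time $t_*$ the distance of each coordinate to $0$ solves an equation reflected in $[0,\frac12]$, with noise $\sqrt{2\tau_t}\,d\tilde B_t$.
By L\'evy's characterisation, the processes $\tilde B$ for the different coordinates are independent Brownian motions, independent of $X_0$.

For a leaf coordinate, the distance $z_t$ has drift $-w\varphi'(z_t)/d$, where $w\le2$ is the current weight of the leaf.
For $t<t_*$ this drift is at least $-2\tau_t\varphi'(z_t)/(d\bar\tau)$.
Let $\hat z$ solve the reflected equation with drift $-2\tau_t\varphi'(\hat z_t)/(d\bar\tau)$ and the same noise.
Whatever the schedule, the density proportional to $e^{-2\varphi/(d\bar\tau)}$ is invariant for $\hat z$.
This density is non-increasing on $[0,\frac12]$.
The quantile coupling therefore lets us start $\hat z$ from it with $\hat z_0\le z_{t}|_{t=0}$, independently for the different coordinates.
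By Lemma~\ref{lem:comparison}, $\hat z_t\le z_t$ up to time $t_*$.

The ratio of the largest to the smallest value of the invariant density is $e^{8\theta/(d\bar\tau)}=(d/\theta)^{1/4}$.
Writing $z_0=\sqrt{\theta/d}$ for the width of the well as in Step~1, we get $\P(\hat z_t<z_0)\le2\sqrt{z_0}$.
Let $E_t$ be the event that at least half of the $Nd$ independent variables $\hat z_t$ are below $z_0$.
Since $\varphi=4\theta$ on $[z_0,\frac12]$, for $t<t_*$ we have
\begin{equation}\label{eq:Et}
\{\bar\varphi(X_t)<2\theta\}\subset E_t,\qquad
\P(E_t)\le2^{Nd}(2\sqrt{z_0})^{Nd/2}\le z_0^{Nd/8}=e^{-4N\theta\mu/K}\le e^{-\mu}.
\end{equation}

\emph{Step 3: the hubs do not favour the optimal well before $t_*$.}
On $[0,\frac12]$ we have $-\pi\le p'\le0$.
By~\eqref{eq:U}, the drift of $r_t$ is
\begin{equation}\label{eq:hubdrift}
h_t=-KW'(r_t)+K|p'(r_t)|\big(\tfrac12\bar\varphi(X_t)-\theta\big)\ge-KW'(r_t)-\pi K\theta\,\mathbf 1_{\{\bar\varphi(X_t)<2\theta\}} .
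\end{equation}
Let $\hat r$ and $\tilde r$ solve the reflected equations with the same noise and initial value as $r$, and with drifts
\[
-KW'(\hat r_t)-\pi K\theta\mathbf 1_{E_t}\qquad\text{and}\qquad-KW'(\tilde r_t),
\]
respectively.
By~\eqref{eq:Et} and Lemma~\ref{lem:comparison}, $\hat r_t\le r_t$ up to time $t_*$.
For $t\le t_*\wedge T$, Girsanov's theorem bounds the relative entropy of the law of $\hat r_t$ with respect to that of $\tilde r_t$ by
\[
\int_0^t\frac{(\pi K\theta)^2\,\P(E_u)}{4\tau_u}\,du\le\mu^2Te^{-\mu}\le\frac1{128}.
\]
By Pinsker's inequality, the two laws differ by at most $\frac1{16}$ on every set.

The law of $\tilde r_t$ is symmetric about $\frac14$.
The process $\min(\tilde r,\frac12-\tilde r)$ is reflected in $[0,\frac14]$, starts from the uniform law and has non-positive drift.
By Lemma~\ref{lem:comparison} it lies below the corresponding driftless process, whose law stays uniform.
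So it is at most $\frac18$ with probability at least $\frac12$, and by symmetry $\P(\tilde r_t\ge\frac38)\ge\frac14$.
We conclude that
\begin{equation}\label{eq:early}
\P(r_t\ge\tfrac38)\ge\tfrac3{16},\qquad t\le t_*\wedge T .
\end{equation}

\emph{Step 4: the hubs are frozen after $t_*$.}
Suppose $t_*<T$ and let $y_t=\frac12-r_t$.
As long as $y_t\le\frac3{16}$, the quantity $\cosh(\mu y_t)$ is a smooth function of the hub's action.
For $t>t_*$ its It\^o drift is
\[
\tau_t\mu^2\cosh(\mu y_t)-\mu h_t\sinh(\mu y_t)\le\tfrac12K\mu\cosh(\mu y_t)-\mu h_t\sinh(\mu y_t).
\]
Recall that $W'(r)=\frac\pi2\sin(4\pi r)$.
If $y_t\in[\frac18,\frac3{16}]$, then~\eqref{eq:hubdrift} gives $h_t\ge K(\pi\sqrt2/4-\pi\theta)\ge K$.
As $\tanh(\mu/8)\ge\frac12$, the drift is then non-positive.
If $y_t\le\frac18$, then $h_t\ge-K/2$, and the drift is at most $\mu^2\cosh(\mu/8)$.

By optional stopping, given $y_{t_*}\le\frac18$, the probability that $y$ reaches $\frac3{16}$ during $[t_*,T]$ is at most
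\[
(1+\mu^2T)\frac{\cosh(\mu/8)}{\cosh(3\mu/16)}\le2(1+\mu^2e^{\mu/32})e^{-\mu/16}\le\frac13 .
\]
Together with~\eqref{eq:early} this proves~\eqref{eq:goal}.
\end{proof}

\begin{remark}\label{rem:natural}
The coefficient $\kappa$ enters through the occupancy weight in~\eqref{eq:dpg}.
WPO omits this weight, and its rate in~\cite{zhu} involves no concentrability coefficient.
With one action per state, however, omitting the weight destroys global convergence.

Let $d=1$ and $\gamma=\frac9{10}$, and write $y=\cos2\pi a$.
Consider a state $s$ with cost $(1-y)/2$, which returns to itself with probability $1-y^2$ and otherwise moves to a terminal state.
Its value is $(1-y)/(2(1-\gamma+\gamma y^2))$, so $a=0$ is the only optimal action.
The unweighted gradient $\partial_aQ^x(s,a)|_{a=x}$ is the derivative of $x\mapsto\Psi(\cos2\pi x)$, where
\[
\Psi'(y)=-\frac12-\frac{\gamma y(1-y)}{1-\gamma+\gamma y^2},\qquad\Psi(1)-\Psi(-1)=1-\tfrac23\arctan3>0 .
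\]
The unweighted noisy dynamics converges to the law proportional to $e^{-\Psi(\cos2\pi x)/\tau}$.
As $\tau\to0$, this law gives vanishing mass to a neighbourhood of the optimal action.
\end{remark}

\subsection{Slow mixing}

Let $\nu_\tau$ be the Gibbs measure proportional to $e^{-U/\tau}$ on $A^n$.
The spectral gap of noisy DPG is the infimum of $\tau\int|\nabla f|^2d\nu_\tau/\Var_{\nu_\tau}(f)$ over non-constant Lipschitz functions $f$.

\begin{proposition}\label{prop:gap}
For every sufficiently small $\tau>0$ and every $N\ge1$ there is a model with $n=3N$ states, $d=1$, $\gamma=\frac12$, $\kappa=3$ and $L$ an absolute constant, whose spectral gap at temperature $\tau$ is at most $e^{-n}$.
\end{proposition}

\begin{proof}
Let $R=\frac25\ln(1/\tau)$, $z=\sqrt{R\tau}$ and $\varphi(a)=z^2\psi(|a|/z)$.
There are $N$ roots, $N$ leaves and $N$ terminal states.
A root has cost $z^2(1-p(a))/4$.
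It moves to a uniformly chosen leaf with probability $p(a)$ and to a uniformly chosen terminal state otherwise.
A leaf has cost $\varphi$ and moves to a uniformly chosen terminal state.
The weights of the three kinds of states are at most $1$, $\frac32$ and $6$, so we may take $\kappa=3$.
The first two derivatives of the data are bounded by an absolute constant.

Let $\bar p$ be the average of $p(x_s)$ over the roots. Then
\[
U(x)=\tfrac14Nz^2(1-\bar p)+(1+\tfrac12\bar p)\sum_{\text{leaves }s}\varphi(x_s).
\]
On $\{|a|\le z\}$ the function $\varphi$ is comparable to $|a|^2$, and elsewhere it equals $R\tau$.
Hence, for $w\in[1,\frac32]$, the integral $\int_\T e^{-w\varphi/\tau}$ is comparable to $\sqrt\tau+e^{-wR}=e^{-5R/4}+e^{-wR}$, with absolute constants.
Taking $w=1+\frac12\bar p$, its logarithm is $-\frac54R+\frac12R(\frac12-\bar p)^+$ up to a bounded error.
Integrating out the leaves, we see that the root actions have a density under $\nu_\tau$ proportional to
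\[
\exp\Big(N\big(\tfrac14R\,|\bar p-\tfrac12|+\epsilon(\bar p)\big)\Big),\qquad|\epsilon|\le C,
\]
with $C$ an absolute constant.

The sets $\{\bar p\le\frac14\}$ and $\{\bar p\ge\frac34\}$ each have volume at least $3^{-N}$.
Let $\nu_{\min}$ be the smaller of their probabilities under $\nu_\tau$. Then
\[
\nu_\tau\big(|\bar p-\tfrac12|\le\tfrac18\big)\le\nu_{\min}\exp\big(-N(R/32-2C-\ln3)\big).
\]
Let $f$ be $8(\bar p-\frac12)$ truncated to $[-1,1]$.
Its variance is at least $\nu_{\min}$.
Its gradient is bounded by $8\pi$ and vanishes outside $\{|\bar p-\frac12|\le\frac18\}$.
So the gap is at most $64\pi^2\tau\exp(-N(R/32-2C-\ln3))$, which is below $e^{-3N}$ when $\tau$ is small.
\end{proof}

\section{Conclusion}

Noisy DPG with the ordinary critic finds a nearly optimal policy in a time controlled by the concentrability coefficient, independently of the number of states and possibly long before the dynamics mixes.
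For $\gamma=\frac12$ and $L=L_0$, the logarithm of the worst-case time is of exact order $\kappa d\varepsilon^{-1}\ln(d/\varepsilon)$, and a constant temperature attains this order.
We have not determined the sharp dependence on $\gamma$.
The lower bound concerns continuous time and does not cover schedules with reheating, and the upper bound does not cover parameters shared between cells.

\appendix

\section{Classical results}\label{sec:appendix}

The first lemma is the performance difference lemma of~\cite{kakade}, together with the gradient formula of~\cite{silver}.

\begin{lemma}\label{lem:pdl}
For all $\pi,\pi'\in\Pi$ and every probability measure $\nu$ on $S$,
\begin{align}
V^\pi(\nu)-V^{\pi'}(\nu)&=H\int_S\big(Q^\pi(s,\pi(s))-Q^\pi(s,\pi'(s))\big)\,d^{\pi'}_\nu(ds),\label{eq:pdl}\\
|d^\pi_\rho-d^{\pi'}_\rho|(S)&\le LH\int_S|\pi(s)-\pi'(s)|\,d^{\pi'}_\rho(ds).\label{eq:tv}
\end{align}
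Moreover, $U$ is differentiable and~\eqref{eq:dpg} holds.
\end{lemma}

\begin{proof}
The function $f=V^\pi-V^{\pi'}$ satisfies $f=Q^\pi(\cdot,\pi)-Q^\pi(\cdot,\pi')+\gamma P_{\pi'}f$.
Iterating this gives~\eqref{eq:pdl}, for any bounded cost.
Applying it to costs which depend only on the state and are bounded by one in absolute value gives~\eqref{eq:tv}.
Formula~\eqref{eq:dpg} follows from~\eqref{eq:pdl} with $\pi=x$ and $\pi'=y\to x$, by Taylor's formula and~\eqref{eq:tv}.
\end{proof}

Part (i) of the next lemma is the tensorisation of entropy~\cite[Chapter 5]{ledoux}.
Part (ii) combines the log-Sobolev inequality on the torus, with a non-optimal constant, and the Holley--Stroock perturbation lemma~\cite{hs}; see~\cite[Chapter 5]{bgl}.

\begin{lemma}\label{lem:functional}
\begin{enumerate}[(i)]
\item Every probability density $m$ on $A^n$ satisfies
\[
\Ent(m)\le\sum_{i=1}^n\int_{A^n}\Ent\big(m_i(\cdot|x_{-i})\big)\,m(x)\,dx .
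\]
\item Let $\Phi$ and $f$ be probability densities on $\T^d$, with $\ln\Phi$ Lipschitz and $\ln f\in H^1\cap L^\infty$. Then
\[
\KL(f|\Phi)\le\frac12\,\frac{\max\Phi}{\min\Phi}\int_{\T^d}|\nabla\ln(f/\Phi)|^2f .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:fp}
Let $b$ be a bounded measurable vector field on $[0,\infty)\times A^n$.
Let $(m_t)_{t\ge0}$ be a weakly continuous curve of probability measures solving $\partial_tm=\nabla\cdot(mb+\tau\nabla m)$ in the sense of distributions.
On each compact interval $I\subset(0,\infty)$, the curve has a density which is bounded, bounded away from zero, and belongs to $L^2(I;H^1)\cap H^1(I;H^{-1})$.
\end{lemma}

Such a curve is determined by $m_0$, by Duhamel's formula and Gronwall's inequality in total variation.
It is therefore given by the weak fundamental solution, for which the energy estimates and two-sided Gaussian bounds are proved in~\cite{aronson}.
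The constants in this lemma may depend on $n$; they do not enter our estimates.

\begin{lemma}\label{lem:comparison}
Let $r$ and $r'$ be It\^o processes reflected in the same compact interval, with the same martingale part and with $r_0\le r'_0$.
Suppose there are random functions $b_t$, Lipschitz uniformly on bounded time intervals, such that the drift of $r$ is at most $b_t(r_t)$ and the drift of $r'$ is at least $b_t(r'_t)$.
Then $r_t\le r'_t$ for all $t$.
\end{lemma}

\begin{proof}
The difference $r-r'$ is continuous and has finite variation.
When it is positive, $r$ is not at the lower endpoint and $r'$ is not at the upper one, so the reflection terms cannot increase it.
Gronwall's inequality for $(r-r')^+$ gives the claim.
\end{proof}

\end{document}
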